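# The Exact Resolution Limit of Atomic Norm Minimization for Sparse Signed Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a real measure on the circle, made of at most $K$ Dirac measures, from its Fourier coefficients of order at most $M$, by minimization of the total variation norm. The data are noiseless, and atoms of the same sign may be arbitrarily close. For all $2\le K\le M+1$, we determine the smallest distance between atoms of opposite signs that guarantees recovery, whatever the positions, signs and amplitudes. The worst case consists of two collapsing clusters, and the threshold is the length of an edge of a trigonometric polynomial with two critical values. In arc length, it equals $\pi/M$ for two atoms, is asymptotic to $\sqrt3\,\pi/M$ for three atoms, and always lies between $(2.5K-3.8)/M$ and $\pi/\lfloor M/(K-1)\rfloor$.

**keywords:** atomic norm, super-resolution, total variation norm, signed measure, identifiability, Chebyshev polynomial, conformal mapping

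## 1 Introduction

A convex relaxation is useful when it returns the object that produced the data. For decompositions into complex exponentials, this is completely understood when the amplitudes are positive. Here, we determine the price of allowing both signs.

We identify the unit circle with $\mathbb T=\mathbb R/2\pi\mathbb Z$, endowed with the arc length distance $d\in[0,\pi]$. Distances must be divided by $2\pi$ to match the convention of [1]. We set $\mathrm j=\sqrt{-1}$. Let $M\ge1$ be an integer. The Fourier coefficients of a finite signed measure $\mu$ on $\mathbb T$ form the vector

$$\mathcal F\mu=\Big(\int_{\mathbb T}\mathrm e^{-\mathrm jmx}\,\mathrm d\mu(x)\Big)_{m=-M}^{M}.$$

The *atomic norm* of $v=\mathcal F\mu$ is the value of the problem

$$\underset{\nu}{\text{minimize}}\ \|\nu\|_{\rm TV}\quad\text{s.t.}\quad\mathcal F\nu=v,\tag{1}$$

and $\mu$ is *identifiable* if it is the only solution. Condat [1] solves (1) by splitting the Toeplitz matrix of $v$ into two semidefinite parts. He also contrasts two kinds of identifiability results [1, Remark 15].

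A positive measure is identifiable if and only if it has at most $M$ atoms, however close they are [1–3]. Stability in this case is studied in [4, 5].

For signed measures, the standard guarantees require all pairs of atoms to be separated. Candès and Fernandez-Granda [6] proved the first such result, and a distance of $1.26\cdot2\pi/M$ suffices for large $M$ [7]; see [8] for a converse. This condition is not necessary. Duval and Peyré [9] showed that atoms of *opposite* signs must be at least $\pi/M$ apart, and that this distance is not sufficient for three atoms. Condat observed numerically that it is sufficient for two atoms with opposite amplitudes [1, Section 9]. The stability of (1) for two atoms is studied in [10]. The works [11, 12] on clusters concern conditioning and other estimators.

Thus, we ask how far apart the positive and negative parts of a measure with $K$ atoms must be, when nothing else is assumed. We answer this question exactly, for every $M$ and every $2\le K\le M+1$. The answer grows linearly with $K$, so our condition complements those of [6, 7] and does not contain them.

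We use several classical ideas. Counting sign changes is the basic tool of the theory of Chebyshev systems [13]. Our extremal polynomials are analogues, with two flat points, of the polynomials with a prescribed multiple zero of Lachance, Saff and Varga [14]. When $K=M+1$, they are Herrmann's maximally flat filters [15]. Functions with two critical values are described by plane graphs [16], and by conformal maps that fold boundary arcs [17]. Our rearrangement of a Dirichlet integral is in the spirit of the methods in [18].

In Section 2, we state the result. In Section 3, we describe the extremal polynomials, and in Section 4, we prove that their flat points are in the worst possible position. Section 5 contains two explicit estimates. We prove the sufficiency of the condition in Section 6 and its sharpness in Section 7.

## 2 The resolution limit

Let $\mathcal T_M$ be the space of real trigonometric polynomials of degree at most $M$. Let $\mathcal B_M$ be the set of nonconstant $p\in\mathcal T_M$ with $|p|\le1$ on $\mathbb T$. A *contact* of $p\in\mathcal B_M$ is a point $a$ with $p(a)=\pm1$. Its *multiplicity* $k_a\ge1$ is half the order of vanishing of $p-p(a)$ at $a$.

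For integers $k,l\ge1$ with $k+l\le M+1$, we define

$$\lambda_M(k,l):=\min\big\{d(a,b)\ :\ p\in\mathcal B_M,\ p(a)=1,\ p(b)=-1,\ k_a\ge k,\ k_b\ge l\big\},\tag{2}$$

and for $2\le K\le M+1$,

$$\Lambda_M(K):=\max_{k+l=K}\lambda_M(k,l).\tag{3}$$

**Remark 1.** Set $K=k+l$ and $N=\lfloor M/(K-1)\rfloor$. Let $H$ be the algebraic polynomial of degree $K-1$ with $H(\pm1)=\pm1$ and $H'(u)$ proportional to $(1-u)^{k-1}(1+u)^{l-1}$ [15]. Then $H(\cos Nx)$ is feasible in (2), with $a=0$ and $b=\pi/N$. So, the minimum exists by compactness and is at most $\pi/N$. Clearly, $\lambda_M$ is symmetric and nondecreasing in each argument, and $\Lambda_M$ is nondecreasing.

For a discrete real measure $\mu$ with atoms of both signs, the *sign separation* $\Delta(\mu)$ is the smallest distance between a positive atom and a negative atom.

**Theorem.** *Let $2\le K\le M+1$.*

(i) *Every real measure $\mu$ made of at most $K$ atoms, of both signs, with $\Delta(\mu)\ge\Lambda_M(K)$, is identifiable.*

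(ii) *For every $0<\ell<\Lambda_M(K)$, there is a real measure with $K$ atoms and $\Delta(\mu)=\ell$ that is not identifiable. It can be chosen to consist of one positive and one negative cluster, of arbitrarily small diameters.*

(iii) *We have*

$$\frac{2.5K-3.8}{M}\le\Lambda_M(K)\le\frac{\pi}{\lfloor M/(K-1)\rfloor}.\tag{4}$$

*Moreover, $\Lambda_M(2)=\pi/M$, $\Lambda_M(M+1)=\pi$ and, for $M\ge2$,*

$$\Lambda_M(3)=2\arccos\frac{\cos(\pi/M)}{\cos(\pi/(2M))}.\tag{5}$$

**Corollary.** *A real measure $\mu$ made of $K$ atoms, of both signs, is identifiable as soon as $M\ge(K-1)\lceil\pi/\Delta(\mu)\rceil$.*

**Remark 2.** In the language of [1, Section 6], under the condition in (i), the Jordan decomposition of the Toeplitz matrix of $\mathcal F\mu$ consists of the Toeplitz matrices of $\mathcal F\mu^+$ and $\mathcal F\mu^-$.

## 3 Saturated polynomials

A nonzero element of $\mathcal T_M$ has at most $2M$ zeros in $\mathbb T$, counted with multiplicities. So, the *slack* of $p\in\mathcal B_M$,

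$$\sigma(p):=2M-\sum_{\text{contacts }a}(2k_a-1),$$

is nonnegative. We say that $p$ is *saturated* if $\sigma(p)=0$. In that case, $p$ has degree $M$ and all the complex zeros of $p'$ are contacts. The contacts alternate in sign and divide $\mathbb T$ into an even number $2n$ of arcs, the *edges*, on which $p$ is monotone. The *excess* of $p$ is

$$\sum_a(k_a-1)=M-n.\tag{6}$$

**Remark 3.** An edge has length at most $\pi$. Indeed, $\mathrm e^{\mathrm jMx}p'(x)$ is a polynomial of degree $2M$ in $z=\mathrm e^{\mathrm jx}$, whose $M$-th derivative vanishes at $z=0$. By the Gauss–Lucas theorem, $0$ is in the convex hull of its roots.

A *deformation* of $p\in\mathcal B_M$ is a smooth family in $\mathcal B_M$ through $p$, along which all the contacts move smoothly and keep their signs and multiplicities.

**Lemma 1.** *Let $p\in\mathcal B_M$.*

(i) *Given at most $\sigma(p)+1$ contacts, any small enough displacements of them are realized by a deformation.*

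(ii) *If $c\in\mathbb T$ is a zero of $p'$ and is not a contact, some deformation strictly lengthens every arc that joins two distinct contacts and does not contain $c$.*

*Proof:* Let $\varepsilon_a$ be the sign of the contact $a$. We consider the equations

$$p(a)=\varepsilon_a,\qquad p^{(s)}(a)=0,\quad 1\le s\le 2k_a-1,\tag{7}$$

whose unknowns are the polynomial and the positions of all its contacts. Since $p^{(2k_a)}(a)\neq0$, Taylor's formula shows that every nearby solution belongs to $\mathcal B_M$ and has the same multiplicities.

(i) We treat the chosen positions as parameters. At the given solution, the derivative of (7) with respect to the position $a$ is nonzero in the equation of order $2k_a-1$ at $a$, and only there. So, in the linearized system, each position that was not chosen takes care of one equation. The other equations are Hermite interpolation conditions on the variation of $p$. Their number is at most $\sum_a(2k_a-1)+\sigma(p)+1=2M+1$, so they are independent on $\mathcal T_M$. The implicit function theorem applies.

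(ii) The same argument shows that the solutions of (7) form a manifold near $p$, whose tangent space is the kernel of the linearized system. Set

$$\dot p(x)=p'(x)\cot\frac{x-c}2\in\mathcal T_M,\qquad\dot a=-\cot\frac{a-c}2 .$$

Then $\dot p+\dot a\,p'$ vanishes to order $2k_a$ at $a$, so this is a tangent vector. Finally, $\dot a$ is a strictly increasing function of $a\in(c,c+2\pi)$. □

**Proposition 1.** *Let $(P,a,b)$ attain the minimum in (2). Then $P$ is saturated, $k_a=k$, $k_b=l$, all the other contacts have multiplicity $1$, and $a$, $b$ are the endpoints of an edge of length $\lambda_M(k,l)$.*

*Proof:* Every minimizer is saturated, since otherwise Lemma 1 (i) would allow us to bring $a$ and $b$ closer. Set $K=k+l$ and write the excess of $P$ as $M-n=K-2+s$, with $s\ge0$. Let $Z$ be the set of contacts, from which we remove $a$ if $k_a=k$, and $b$ if $k_b=l$.

Suppose that the values of $P$ on $Z$ have at most $2(M-K)$ cyclic sign changes; in particular, $M\ge K$. There is then $\tau\in\mathcal T_{M-K}$ with $\tau P>0$ on $Z$. For small $\epsilon>0$, we set

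$$Q(x)=P(x)-\epsilon\,\tau(x)\sin^{2k}\frac{x-a}2\,\sin^{2l}\frac{x-b}2 .$$

Near $Z$, the perturbation decreases $|P|$. Away from $Z$, it is dominated by $(1-|P|)/2$. So, $Q\in\mathcal B_M$, and its only contacts are $a$ and $b$, with multiplicities $k$ and $l$. Thus, $Q$ is a minimizer with slack $2(M-K)+2>0$, a contradiction.

Hence, there are more than $2(M-K)=2n-4+2s$ sign changes on $Z$. There are at most $2n$, so $s\le1$. If $s=1$, at least one of $a,b$ has been removed, which leaves at most $2n-2$ changes. So, $s=0$. If $a$ and $b$ were not consecutive contacts, removing both would leave $2n-4$ changes. Therefore, they bound an edge, whose length is $d(a,b)$ by Remark 3. □

## 4 The longest edge

We now show that an edge is longest when all the excess is located at its two endpoints.

**Proposition 2.** *Every edge of a saturated polynomial $p\in\mathcal B_M$ with excess $m$ has length at most $\Lambda_M(m+2)$.*

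*Proof:* Let $[a,b]$ be the edge and $\ell=b-a$. We can suppose that $p(a)=1$. Let $\mathbb H$ be the upper half-plane.

*Step 1: the graph of $p$.* As a rational function of $\mathrm e^{\mathrm jx}$, $p$ has two poles of order $M$, and its only finite critical values are $\pm1$. So, on the sphere, the complement of the graph $\Gamma=p^{-1}([-1,1])$ consists of two topological discs, each containing one pole. They lie on opposite sides of the unit circle, which is part of $\Gamma$.

The vertices of $\Gamma$ are the points where $p=\pm1$. A vertex off the circle is not a critical point, so it is a leaf. An edge of $\Gamma$ off the circle cannot join two leaves, because the faces are simply connected. It cannot join two points of the circle, because there are only two faces. So, it joins a contact to a leaf; we call it a *spoke*. A contact $c$ has degree $2k_c$ in $\Gamma$, so it carries $k_c-1$ spokes on each side of the circle.

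Going back to the variable $x$, we obtain a conformal map $h:\mathbb H\to\mathbb H\setminus\Gamma$ with

$$p(h(\theta))=\cos\theta,\qquad h(\theta+2\pi M)=h(\theta)+2\pi,\qquad h([0,\pi])=[a,b].$$

It extends to $\mathbb R$ as a Hölder continuous function, since the inverse branches of $p$ have Puiseux expansions. As $\theta$ runs over $\mathbb R$, $h(\theta)$ runs once along every real edge, and up and down every spoke in $\mathbb H$. So, a real edge corresponds to an interval of length $\pi$. A spoke corresponds to an interval $[t-\pi,t+\pi]$ on which $h(t+s)=h(t-s)$; we call it a *fold*. The interval $[\pi,2\pi M]$ contains $m$ folds.

*Step 2: the length as an energy.* On the half-cylinder $\mathbb H/4\pi\mathbb Z$, let $D(\ell)$ be the minimum of $\int|\nabla u|^2$ over the locally Sobolev functions, continuous up to the boundary, such that

$$u=1\ \text{ on }[b,a+2\pi],\qquad u=-1\ \text{ on }[b+2\pi,a+4\pi].\tag{8}$$

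The half-cylinder is conformally a punctured disc, and $D(\ell)$ is the modulus of a quadrilateral [19, Chapter 4]. It is strictly decreasing in $\ell$. The minimizer $u$ is the real part of a conformal map of the disc onto a rectangle. It is Hölder continuous, $|u|\le1$, and $u(x+2\pi)=-u(x)$.

Let $f$ be the boundary function of $u\circ h$ on $\mathbb R/4\pi M\mathbb Z$. By conformal invariance and Douglas's formula for the Dirichlet integral of a harmonic extension [19, Chapter 2],

$$D(\ell)=\mathcal E(f):=\iint\big(f(s)-f(t)\big)^2\kappa(s-t)\,\mathrm ds\,\mathrm dt,\qquad\kappa(s)=\frac{C_M}{\sin^2(s/(4M))},\tag{9}$$

for a constant $C_M>0$. The kernel $\kappa$ is convex on $(0,4\pi M)$.

We denote by $\cdot^\sharp$ the translation by $2\pi M$, so that $f^\sharp=-f$. On $[\pi,2\pi M]$, we have $f=1-\sum_{i=1}^mb_i$. The *bump* $b_i$ is supported on the $i$-th fold, is symmetric about its center, vanishes at its endpoints, and has values in $[0,2]$. Each bump has finite energy. Indeed, $\mathcal E(b_i)$ is at most $\mathcal E(f)$ plus a multiple of $\int b_i(t)^2/r(t)\,\mathrm dt$, where $r(t)$ is the distance to the endpoints of the fold, and $b_i$ is Hölder continuous.

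*Step 3: sliding the bumps.* The $m$ folds leave $m+1$ gaps in $[\pi,2\pi M]$, some of which may be empty. Suppose that two gaps are nonempty, and let $B$ be the sum of the bumps between them. We write $f=g-B+B^\sharp$. Then $|g|\le1$, $g^\sharp=-g$, and $g=1$ on the interval $J$ made of the two gaps and everything between them.

Let $B_\xi=B(\cdot-\xi)$, where $\xi$ ranges over the closed interval for which the translated folds stay in $J$. Set $f_\xi=g-B_\xi+B_\xi^\sharp$. The energy of $B_\xi-B_\xi^\sharp$ does not depend on $\xi$, and $(1-g)B_\xi=0$. Expanding the quadratic form (9), we get

$$\mathcal E(f_\xi)=\mathcal E(g)+\mathcal E(B-B^\sharp)-8\iint\big(1-g(s)\big)B(t)\,\kappa(s-t-\xi)\,\mathrm ds\,\mathrm dt .$$

Since $1-g\ge0$, $B\geq0$ and $\kappa$ is convex, this is a concave function of $\xi$. It is continuous, because translations are continuous for the energy. So, it attains its minimum at an endpoint, where one of the two gaps is closed.

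Repeating this operation, we reach a function $\tilde f$ with $\mathcal E(\tilde f)\le\mathcal E(f)$ and only one nonempty gap. Thus, for some $k,l\ge1$ with $k+l=m+2$, there are $l-1$ consecutive bumps starting at $\pi$, and $k-1$ consecutive bumps ending at $2\pi M$.

*Step 4: folding back.* Let $P$ be a minimizer for $\lambda_M(k,l)$, reflected if necessary so that it decreases on its distinguished edge. Let $\tilde h$ be its conformal map, as in Step 1. By Proposition 1, the folds of $\tilde h$ are exactly the intervals carrying the bumps of $\tilde f$. So, $\tilde f$ takes equal values at points that $\tilde h$ identifies.

Let $U$ be the harmonic extension of $\tilde f$. Then $U\circ\tilde h^{-1}$ extends continuously across the spokes of $P$. These are finitely many analytic arcs, so the extension is locally Sobolev, with Dirichlet integral $\mathcal E(\tilde f)$. It satisfies (8) for the distinguished edge of $P$. Therefore,

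$$D(\lambda_M(k,l))\le\mathcal E(\tilde f)\le\mathcal E(f)=D(\ell),$$

and $\ell\le\lambda_M(k,l)\le\Lambda_M(m+2)$. □

**Remark 4.** If $p$ already has the shape described in Proposition 1, no sliding is needed, and the proof gives $\ell\le\lambda_M(k,l)$. Equality holds by (2). So, $\lambda_M(k,l)$ is the unique $\ell\in(0,2\pi)$ for which there are $\ell<c_1<\dots<c_r<2\pi$, with $r=2(M+1-k-l)$, such that

$$\sin^{2k-1}\frac x2\ \sin^{2l-1}\frac{x-\ell}2\ \prod_{i=1}^r\sin\frac{x-c_i}2$$

has integrals of equal modulus between all pairs of consecutive zeros.

We now extend the bound to polynomials that are not saturated. A *pattern* is a cyclic sequence of signs $\varepsilon_1,\dots,\varepsilon_N$. Each pair of neighbors is a *change* or a *repetition*. We denote their numbers by $2n$ and $m$, so that $N=2n+m$.

A *realization* of the pattern consists of $p\in\mathcal B_M$ and points $y_1\le\dots\le y_N\le y_{N+1}=y_1+2\pi$ with $p(y_i)=\varepsilon_i$, such that a point of $\mathbb T$ listed $r$ times among $y_1,\dots,y_N$ has multiplicity at least $r$. We call $[y_i,y_{i+1}]$ a *change arc* or a *repetition arc*, accordingly. If $n\ge1$, the realizations with $y_1\in[0,2\pi]$ form a compact set, since orders of vanishing add up when zeros merge.

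**Remark 5.** A point listed $r$ times is a zero of $p'$ of order at least $2r-1$. By Rolle's theorem, each repetition arc of positive length contains one more zero. So, $p'$ has at least $N+m=2n+2m$ zeros outside the interiors of the change arcs. In particular, $n+m\le M$.

**Proposition 3.** *In a realization of a pattern with $n\ge1$ and $n+m=M$, every change arc has length at most $\Lambda_M(m+2)$, and every repetition arc has length at most $2\Lambda_M(m+2)$.*

*Proof:* We take a realization that maximizes the length of the arc under consideration, which we can suppose positive. By Lemma 1 (i), $p$ is saturated. It has at least $2n$ contacts, so its excess is at most $M-n=m$. Remark 5 accounts for all the zeros of $p'$. Hence, a change arc is an edge, and a repetition arc of positive length is the union of two edges. We apply Proposition 2. □

## 5 Two explicit estimates

The following estimates serve to rule out obstructions that involve several sign changes at once.

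Let $f$ be an entire function with $|f(z)|\le\mathrm e^{|\operatorname{Im}z|}$. This holds for $f(z)=q(x_0+z/M)$, when $x_0\in\mathbb R$, $q\in\mathcal T_M$ and $|q|\le1$ on $\mathbb T$. Let $R>0$. For $z=R\tanh\zeta$ with $|\operatorname{Im}\zeta|<\pi/2$, we have

$$\operatorname{Re}(R/\cosh\zeta)=\operatorname{Re}\sqrt{R^2-z^2}\ge|\operatorname{Im}z|.$$

So, $f(R\tanh\zeta)\,\mathrm e^{-R/\cosh\zeta}$ is bounded by $1$ in this strip. Suppose that $f$ vanishes at the real points $R\tanh\xi_i$, repeated according to multiplicity. Then Schwarz's lemma gives

$$|f(R\tanh\xi)|\le\mathrm e^{R/\cosh\xi}\prod_i\tanh\frac{|\xi-\xi_i|}2,\qquad\xi\in\mathbb R.\tag{10}$$

**Lemma 2.** *The distance between a contact $a$ of $p\in\mathcal B_M$ and a real zero of $p$ is at least $\big(\frac\pi2+\frac54(k_a-1)\big)/M$.*

*Proof:* For $k_a=1$, this follows from the Bernstein–Szegő inequality $p'^2+M^2p^2\le M^2$ [20]. Let $k=k_a\ge2$. The function $f(x)=\big(1-p(a)p(a+x/M)\big)/2$ has a zero of order $2k$ at the origin. With $R=2k$ and $s=|x|/(2k)<1$, (10) reads

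$$|f(x)|\le\Big(\frac{s\,\mathrm e^{\sqrt{1-s^2}}}{1+\sqrt{1-s^2}}\Big)^{2k}.$$

The expression in parentheses increases from $0$ to $1$ on $[0,1]$. If $|x|\le\frac\pi2+\frac54(k-1)$, then $s<0.706<1/\sqrt2$. Hence,

$$|f(x)|\le\mathrm e^{2\sqrt2}(\sqrt2-1)^4<0.499,$$

whereas $f=1/2$ at the zeros of $p$. □

**Lemma 3.** *For $4\le K\le M+1$,*

$$M\Lambda_M(K)>L_K:=2\pi+\big(\pi-\tfrac58\big)(K-4).\tag{11}$$

*Proof:* Let $k=\lceil K/2\rceil$, $l=\lfloor K/2\rfloor$ and $R=M\lambda_M(k,l)$. Let $P$ be a minimizer in (2), and $x_0$ the midpoint of its distinguished edge. By Bernstein's inequality, (10) applies to $f(x)=P'(x_0+x/M)/M$. This function has zeros of orders $2k-1$ and $2l-1$ at the two points $\pm R/2=R\tanh(\pm A)$, where $A=\frac12\log3<0.55$. Since $\tanh t\le t$ for $t\ge0$,

$$2=\int_{-R/2}^{R/2}|f|\le R\,\mathrm e^R\int_{-A}^A\Big(\frac{A+\xi}2\Big)^{2k-1}\Big(\frac{A-\xi}2\Big)^{2l-1}\mathrm d\xi=\frac{2R\,\mathrm e^RA^{2K-1}}{N_K},$$

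where $N_K=(2K-1)!/\big((2k-1)!\,(2l-1)!\big)$. We have $N_4=140$ and $N_5=504$. Since $4kl\le K^2$ and $(2k+1)(2l+1)\le(K+1)^2$,

$$\frac{N_{K+2}}{N_K}\ge\frac{4(2K+1)(2K+3)}{K(K+1)}\ge16\sqrt{\frac{K+2}K}.$$

So, $N_K\ge0.88\sqrt K\,4^{K-1}$ for all $K\ge4$. Taking logarithms,

$$R+\log R\ge2.58K-2.12+\tfrac12\log K.$$

Suppose that $R\le L_K$. Since $L_K\le2.52K-3.78$, the left-hand side is at most $2.52K-2.85+\log K$. This gives $\frac12\log K\ge0.06K+0.73$. But the tangent at $K=9$ shows that $\frac12\log K\le0.6+K/18$, a contradiction. □

## 6 General case: sufficiency of the condition

We recall the duality for (1); see [3, 9]. A solution exists, and the optimal value is the maximum of $\int p\,\mathrm d\mu$ over $p\in\mathcal T_M$ with $|p|\le1$. If $p$ attains this maximum, the positive and negative parts of every solution are concentrated on $\{p=1\}$ and $\{p=-1\}$, respectively.

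**Lemma 4.** *Let $\mu$ be made of at most $K\le M+1$ atoms, of both signs, and suppose that it is not identifiable. Then there are $p\in\mathcal B_M$, points $z_1<\dots<z_{2M+2}<z_1+2\pi$ and a set $S$ of at most $K$ indices, such that*

- *$p(z_i)=(-1)^i$ if $i\notin S$;*
- *$z_i$ is an atom of $\mu$ with sign $(-1)^{i+1}$ if $i\in S$.*

*Proof:* Let $\nu\ne\mu$ be a solution of (1), and let $p$ attain the dual maximum. Let $q$ be the product of the functions $\sin^2((x-x')/2)$ over the positive atoms $x'$ of $\mu$. Then $q\in\mathcal T_M$, $q\ge0$ and $\int q\,\mathrm d\nu=\int q\,\mathrm d\mu<0$. So, $\nu^-\neq0$, and likewise $\nu^+\ne0$. Hence, $p$ is nonconstant and $\nu$ has finite support.

The nonzero measure $\nu-\mu$ annihilates $\mathcal T_M$. It has at least $2M+2$ cyclic sign changes, since otherwise some element of $\mathcal T_M$ would have the same sign as $\nu-\mu$ at all its atoms. We choose the $z_i$ so that $(-1)^i(\nu-\mu)(\{z_i\})>0$, and we set $S=\{i:(-1)^i\mu(\{z_i\})<0\}$. If $i\notin S$, then $(-1)^i\nu(\{z_i\})>0$, so $p(z_i)=(-1)^i$. □

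*Proof of part* (i) *of the Theorem:* Suppose that $\mu$ is not identifiable, and set $\Delta=\Delta(\mu)$. We show that $\Delta<\Lambda_M(K)$.

We apply Lemma 4 and split $S$ into maximal *runs* of cyclically consecutive indices, of sizes $r_1,\dots,r_\rho$. The atoms in a run alternate in sign. So, the arc that encloses a run of size $r$, between the two neighboring points $z_i$ with $i\notin S$, has length greater than $(r-1)\Delta$.

The points $z_i$ with $i\notin S$ realize a pattern. A run of even size lies in a change arc, and a run of odd size lies in a repetition arc. Therefore, $m$ is the number of runs of odd size, $n=M+1-\sum_i\lceil r_i/2\rceil$, and

$$n+m=M+1-\sum_i\lfloor r_i/2\rfloor.\tag{12}$$

Set $w=\sum_i(r_i-1)=|S|-\rho$. By (12) and Remark 5, $w\ge1$. There are three cases.

*Case 1: one run has size $2$ or $3$, and the others have size $1$.* Then $n+m=M$ and $m\le K-2$, so $n\ge1$. There is a change arc longer than $\Delta$, or a repetition arc longer than $2\Delta$. Proposition 3 gives $\Delta<\Lambda_M(K)$.

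*Case 2: $w\ge3$.* Then $K\ge4$. Exactly $2M+2-|S|-\rho$ of the arcs $[z_i,z_{i+1}]$ have both indices outside $S$. Each has length at least $\pi/M$, by Lemma 2. The other arcs have total length greater than $w\Delta$. So,

$$w\Delta<\frac\pi M\big(|S|+\rho-2\big)\le\frac\pi M(2K-2-w).$$

Hence, $M\Delta<\pi(2K-5)/3\le L_K$, and Lemma 3 concludes.

*Case 3: two runs have size $2$, and the others have size $1$.* Then $K\ge4$, $m\le K-4$ and $n=M-1-m\ge2$. Two change arcs $E_1$ and $E_2$ are longer than $\Delta$. We replace the realization by one of the same pattern that maximizes $\min(|E_1|,|E_2|)$, and we distinguish two situations.

*(a) $E_1$ and $E_2$ share an endpoint.* They do not cover $\mathbb T$, because $n\ge2$. So, they have exactly three distinct endpoints. If $\sigma(p)\ge2$, Lemma 1 (i) would allow us to lengthen both arcs. Hence, $\sigma(p)\le1$.

We now list all the contacts of $p$, with their multiplicities. This realizes a new pattern, with parameters $n'\ge n$ and $m'$. The count in Remark 5 gives

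$$2M\ge2n'+2m'\ge\sum_a(2k_a-1)\ge2M-1.$$

So, $n'+m'=M$ and $m'\le M-n\le K-3$.

By Remark 5 for the original pattern, $p'$ has at most two zeros in the interiors of $E_1$ and $E_2$ together. Each interior contains an even number of zeros, since $p'$ has the same sign near its two ends. So, one of the two arcs has no interior zero of $p'$, and it is a change arc of the new pattern. Proposition 3 gives $\Delta<\Lambda_M(K)$.

*(b) $E_1$ and $E_2$ are disjoint.* By Lemma 1 (ii), every real zero of $p'$ outside $E_1\cup E_2$ is a contact. So, the contacts divide the two complementary arcs into *pieces*, on which $p$ goes monotonically from $\pm1$ to $\mp1$. Every point $y_i$ is an endpoint of at least one piece.

Let $m_1$ be the number of repetition arcs of positive length. Each of them contains at least two pieces, so there are at least $2n-2+2m_1$ pieces. The other repetition arcs are reduced to points, so the sum of $k_a-1$ over the distinct points $a$ among the $y_i$ is at least $m-m_1$. We apply Lemma 2 at both ends of every piece, and obtain

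$$M\big(2\pi-|E_1|-|E_2|\big)\ge(2n-2+2m_1)\pi+\tfrac54(m-m_1)\ge(2n-2)\pi+\tfrac54m.$$

Since $n=M-1-m$, this yields

$$M\Delta<\tfrac M2\big(|E_1|+|E_2|\big)\le2\pi+\big(\pi-\tfrac58\big)m\le L_K,$$

and Lemma 3 concludes. □

## 7 Case of two clusters with opposite signs

*Proof of part* (ii) *of the Theorem:* Choose $k+l=K$ with $\ell<\lambda_M(k,l)$. In particular, $\ell<\pi$. For small $\epsilon>0$, the measure

$$\mu_\epsilon=\sum_{i=0}^{k-1}\delta_{-i\epsilon}-\sum_{i=0}^{l-1}\delta_{\ell+i\epsilon}$$

has $K$ atoms and sign separation $\ell$. Suppose that it is identifiable along a sequence $\epsilon\to0$. By duality, there are $p_\epsilon\in\mathcal B_M$ equal to $1$ at the positive atoms and to $-1$ at the negative ones. These points are zeros of order at least two of $1-p_\epsilon$ and $1+p_\epsilon$, respectively. So, a limit of a subsequence is feasible in (2), with $a=0$ and $b=\ell$. This contradicts $\ell<\lambda_M(k,l)$. Hence, $\mu_\epsilon$ fails to be identifiable for all small $\epsilon$. □

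*Proof of part* (iii) *and of the Corollary:* The upper bound in (4) is Remark 1. Together with part (i), it gives the Corollary. The lower bound follows from Lemma 3 if $K\ge4$. If $K\le3$, it follows from Lemma 2, which gives $M\Lambda_M(K)\ge\pi+\frac54(K-2)$. This last inequality and Remark 1 also show that $\Lambda_M(2)=\pi/M$.

If $K=M+1$, the polynomial of Proposition 1 has two edges, and both have length $\pi$ by Remark 3.

For $K=3$, let $T_{2M}$ be the Chebyshev polynomial of degree $2M$, and set

$$P(x)=-T_{2M}\Big(\cos\frac{\pi}{2M}\,\cos\frac x2\Big)\in\mathcal B_M.$$

It has a contact of multiplicity $2$ at $0$. It has $2M-3$ other contacts in $(0,2\pi)$, at the points where the argument of $T_{2M}$ equals $\cos(i\pi/(2M))$, for $i=2,\dots,2M-2$. So, $P$ is saturated with excess $1$, and the length of its first edge is the right-hand side of (5). This length is at least $\lambda_M(2,1)=\Lambda_M(3)$ by (2), and at most $\Lambda_M(3)$ by Proposition 2. □

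**Remark 6.** For $K=2$, the Theorem proves the observation in [1, Section 9]. For $K=3$, the threshold is asymptotic to $\sqrt3\,\pi/M$. So, the failure found by Duval and Peyré [9] at separation $\pi/M$ persists up to about $\sqrt3$ times this distance between opposite signs, and no further.

## 8 Conclusion

For real measures with at most $K\le M+1$ atoms and noiseless data, we have determined the exact distance between opposite signs that guarantees recovery by atomic norm minimization. No arrangement of the atoms is worse than two collapsing clusters. The proof turns a failure of recovery into a long edge of a polynomial with two critical values, and bounds this edge by rearranging a Dirichlet integral.

Two questions remain. We expect the maximum in (3) to be attained when $k$ and $l$ differ by at most one, but we have not proved it. We have also not studied stability with respect to noise above the threshold.

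## References

[1] L. Condat, "Atomic norm minimization for decomposition into complex exponentials and optimal transport in Fourier domain," *J. Approx. Theory*, vol. 258, 2020.

[2] J.-J. Fuchs, "Sparsity and uniqueness for some specific under-determined linear systems," in *Proc. of IEEE ICASSP*, 2005.

[3] Y. De Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," *J. Math. Anal. Appl.*, vol. 395, 2012.

[4] V. I. Morgenshtern and E. J. Candès, "Super-resolution of positive sources: The discrete setup," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[5] Q. Denoyelle, V. Duval, and G. Peyré, "Support recovery for sparse super-resolution of positive measures," *J. Fourier Anal. Appl.*, vol. 23, 2017.

[6] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[7] C. Fernandez-Granda, "Super-resolution of point sources via convex programming," *Information and Inference*, vol. 5, 2016.

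[8] M. Ferreira Da Costa and W. Dai, "A tight converse to the spectral resolution limit via convex programming," in *Proc. of IEEE ISIT*, 2018.

[9] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, vol. 15, 2015.

[10] M. Ferreira Da Costa and Y. Chi, "On the stable resolution limit of total variation regularization for spike deconvolution," arXiv:1910.01629.

[11] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," arXiv:1904.09186.

[12] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," arXiv:1709.03146.

[13] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[14] M. Lachance, E. B. Saff, and R. S. Varga, "Inequalities for polynomials with a prescribed zero," *Math. Z.*, vol. 168, 1979.

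[15] O. Herrmann, "On the approximation problem in nonrecursive digital filter design," *IEEE Trans. Circuit Theory*, vol. 18, 1971.

[16] S. K. Lando and A. K. Zvonkin, *Graphs on Surfaces and Their Applications*. Springer, 2004.

[17] C. J. Bishop, "True trees are dense," *Invent. Math.*, vol. 197, 2014.

[18] V. N. Dubinin, *Condenser Capacities and Symmetrization in Geometric Function Theory*. Birkhäuser, 2014.

[19] L. V. Ahlfors, *Conformal Invariants: Topics in Geometric Function Theory*. McGraw-Hill, 1973.

[20] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
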